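\documentclass{article}
\usepackage{lmodern}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\title{A Single Telescoping Sum for SGD under Value-bounded Asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Workers that share a model through a parameter server compute on replicas that disagree. The Value-bounded Asynchronous Parallel (VAP) model limits this disagreement, and Wei et al.\ showed that stochastic gradient descent under VAP has regret $O(\sqrt T)$. Their proof, like the textbook proof for decreasing step sizes, splits the regret into several sums and estimates each one.

We show that the split is unnecessary. When each replica is compared with the midpoint of the corresponding step, the regret of that step is at most the increment of one explicit potential, and the theorem follows by adding the increments. The argument takes a few lines, starts from the definition of VAP, and gives the original bound with its asynchrony term halved.
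\end{abstract}

\section{Introduction}

A parameter server lets workers proceed before they have seen one another's updates, and its consistency model says how much they may miss. In the VAP model of Wei, Dai, Kumar, Zheng, Ho and Xing \cite{wei}, the limit is on the numerical size of the missing updates. Their main theorem concerns stochastic gradient descent (SGD) with $P$ workers in dimension $K$, with step size $\sigma/\sqrt t$ and VAP threshold $\delta/\sqrt t$. If the losses are convex and $L$-Lipschitz, and half squared distances are at most $F^2$, the regret after $T$ updates is at most
\begin{equation}\label{eq:original}
\sigma L^2\sqrt T+\frac{F^2}{\sigma}\sqrt T+4\delta LP\sqrt{KT}.
\end{equation}

Earlier arguments of this kind come in two styles. The first goes back to Zinkevich \cite{zinkevich}: expand a squared distance, sum over time, treat the distance terms by summation by parts, and bound the rest using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Ho et al.\ \cite{ho} used it for stale synchronous parameter servers, and \cite{wei} adapted their proof to VAP. Dai et al.\ \cite{dai} revisited VAP with updates ordered by real time, an ordering that we borrow. Perturbed iterate analysis \cite{mania} and elastic consistency \cite{elastic} developed the comparison between replicas and a reference sequence into general methods. For steps of size $1/\sqrt t$, Zinkevich's summation is still the standard route; see \cite[Theorem~3.1]{hazan} and, recently, \cite[Lemma~3.3 and Corollary~4.5]{meunier}.

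The second style is amortized analysis. Bansal and Gupta \cite[Theorem~2.1]{bansal} use a scaled squared distance as a potential, for exact reads and a constant step, and remark that decreasing steps can be treated in the same way. This is the closest precedent for our proof. Their potential leaves a positive amortized cost at each step, which must still be summed.

We give a potential that leaves no such cost. It comes from two choices.

\textbf{Compare with the midpoint.} At the midpoint of a gradient step, the linearized regret is exactly a multiple of a difference of squared distances. The step length and the inconsistency then enter through a single quantity, the distance from the replica to that midpoint.

\textbf{Start the potential from the answer.} We subtract the scaled squared distance from the coefficient of $\sqrt T$ in the desired bound, and multiply by $\sqrt t$. The growth of the factor $\sqrt t$ then pays for the whole error.

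Both devices are elementary. The midpoint identity is the difference of two squares, familiar as the reason that the implicit midpoint rule preserves quadratic invariants \cite{hlw}. Our contribution is their combination, which we have not seen elsewhere. The proof relies on no cited result.

\section{Consistency Models}
\label{sec:models}

There are $P$ workers, each holding a replica of a vector in $\mathbb R^K$ that starts at $x_0$. Together they write additive updates $u_1,\dots,u_T$. A worker has \emph{seen} an update once that update is in the replica on which it computes. A replica is held fixed while an update is computed from it, and $\tilde x_t$ denotes the replica used for $u_t$. The threshold in force at step $t$ is $v_t$, which is nonincreasing in $t$.

VAP is described in two ways in \cite{wei}: by visibility rules in Section~2.2 of that paper, and by a formula for the replicas in its Section~3. We make both precise. Our result holds under either one.

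\subsection{Strong Value-bounded Asynchronous Parallel (VAP)}
\label{sec:strong}

Number the updates in the order in which they are written. Each worker sees its own updates at once. An update is \emph{unsynchronized} while some worker has not seen it. It is \emph{half-synchronized} if, in addition, a worker other than its author has seen it. Just before $u_t$ is written, the following hold in each coordinate:
\begin{enumerate}
\item[(a)] the sum of any one worker's unsynchronized updates has magnitude at most $v_t$;
\item[(b)] the magnitudes of the half-synchronized updates add up to at most $v_t$.
\end{enumerate}
In \cite{wei} the cap in (b) is introduced as the larger of the threshold and the maximum size of an update. The analysis there takes this cap to be the threshold, and so do we.

\subsection{Value Bounded Staleness}
\label{sec:rounds}

Here the updates are numbered round-robin, so a \emph{round} consists of $P$ consecutive indices, one per worker. The replica $\tilde x_t$ is $x_0$ plus all updates of earlier rounds plus an arbitrary subset of the round containing $t$. An update obeys the threshold when it is written and for as long as it is missing. That is, $\Vert u_s\Vert_\infty\le v_s$, and $\Vert u_s\Vert_\infty\le v_t$ whenever $s<t$ and $\tilde x_t$ omits $u_s$.

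\section{Theoretical Analysis}

Write $\Vert\cdot\Vert$ for the Euclidean norm and $D(x\Vert x'):=\frac12\Vert x-x'\Vert^2$. As in \cite{wei,ho}, we compare the replicas with the reference sequence
\[
x_t:=x_0+u_1+\dots+u_t .
\]

\paragraph{Lemma 1:}
Under either description of VAP, $\Vert\tilde x_t-x_{t-1}\Vert\le P\sqrt K\,v_t$.

\smallskip\noindent\textbf{Proof:}
It suffices to write each coordinate of $x_{t-1}-\tilde x_t$ as a sum of at most $P$ terms of magnitude at most $v_t$. In Section~\ref{sec:strong}, this difference is the sum of the unsynchronized updates of the other $P-1$ workers, minus those among them that the author of $u_t$ has seen. Rule (a) bounds each worker's sum. The subtracted updates are half-synchronized, so rule (b) bounds their total. In Section~\ref{sec:rounds}, the terms are $u_s$ for omitted $s<t$ and $-u_s$ for included $s\ge t$. They all belong to one round, and each is bounded by $v_t$. $\square$

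\paragraph{Theorem 1 (SGD under VAP):}
Let $f_1,\dots,f_T$ be convex and $L$-Lipschitz, and let $x^*$ minimize $f=\frac1T\sum_{t=1}^T f_t$. Run VAP with threshold $v_t=\delta/\sqrt t$ and updates $u_t=-\eta_tg_t$, where $\eta_t=\sigma/\sqrt t$ and $g_t=\nabla f_t(\tilde x_t)$. If $D(x^*\Vert x_t)\le F^2$ for $0\le t<T$, then
\[
R[X]:=\sum_{t=1}^T\bigl[f_t(\tilde x_t)-f(x^*)\bigr]
\le\sigma L^2\sqrt T+\frac{F^2}{\sigma}\sqrt T+2\delta LP\sqrt{KT}.
\]
In particular \eqref{eq:original} holds, and the average regret is $O(1/\sqrt T)$.

\subsection{Proof of Theorem 1}

Set
\[
C:=\sigma L^2+2\delta LP\sqrt K,\qquad
H_t:=C+\frac{F^2-D(x^*\Vert x_t)}{\sigma},\qquad
m_t:=\frac{x_{t-1}+x_t}{2}.
\]
Factoring a difference of squares gives $\sigma(H_t-H_{t-1})=\langle\eta_tg_t,\,m_t-x^*\rangle$. Since $\Vert g_t\Vert\le L$ and $m_t$ is half a step from $x_{t-1}$, Lemma~1 gives $\langle g_t,\tilde x_t-m_t\rangle\le L\bigl(P\sqrt K\,v_t+\frac12\eta_tL\bigr)=C/(2\sqrt t)$. By convexity, therefore,
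\begin{align*}
f_t(\tilde x_t)-f_t(x^*)
&\le\langle g_t,m_t-x^*\rangle+\langle g_t,\tilde x_t-m_t\rangle\\
&\le\sqrt t\,(H_t-H_{t-1})+\frac{C}{2\sqrt t}\\
&\le\sqrt t\,H_t-\sqrt{t-1}\,H_{t-1},
\end{align*}
where the last line uses $0\le C\le H_{t-1}$ and $\frac1{2\sqrt t}\le\frac1{\sqrt t+\sqrt{t-1}}=\sqrt t-\sqrt{t-1}$. Summing over $t$, with $\sum_tf_t(x^*)=Tf(x^*)$, yields $R[X]\le\sqrt T\,H_T\le\sqrt T\,(C+F^2/\sigma)$. $\square$

\section{Evaluation}

We compare first the statement and then the proof with their predecessors.

\paragraph{Strength.}
The diameter bound is used only for the pairs $(x^*,x_t)$, as in the original proof. The argument holds for every execution, and subgradients may replace gradients. The consistency model enters only through Lemma~1. Any estimate $\Vert\tilde x_t-x_{t-1}\Vert\le\rho/\sqrt t$ can take its place, with $C=\sigma L^2+2\rho L$. So can $\Vert\tilde x_t-x_t\Vert\le\rho/\sqrt t$, because the midpoint is equally far from both ends of the step. Lemma~1 of \cite{wei} asserts such an estimate with $\rho=2\delta(P-1)\sqrt K$. Our proof thus gives \eqref{eq:original} for every execution covered by the original argument, however the informal description of VAP is read and whether or not the reference state includes the current update.

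\paragraph{Simplicity.}
Put $D_t:=D(x^*\Vert x_t)$ and $\Delta_t:=\tilde x_t-x_{t-1}$. Even when fully compressed, the standard route passes through
\[
R[X]\le\sum_{t=1}^T\frac{D_{t-1}-D_t}{\eta_t}
+\sum_{t=1}^T\frac{\eta_t}{2}\Vert g_t\Vert^2
+\sum_{t=1}^T\langle g_t,\Delta_t\rangle .
\]
It then rearranges the first sum by parts, handles its boundary terms, applies the diameter bound and telescopes what remains. The other two sums need an estimate of $\sum_t t^{-1/2}$. Adapting the potential of \cite{bansal} to this setting, as $D_t/\eta_t$, removes the rearrangement. It bounds the amortized cost of step $t$ by
\[
F^2\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr)+\frac{\eta_tL^2}{2}+L\Vert\Delta_t\Vert
\qquad(1/\eta_0:=0),
\]
so a second telescoping sum and the series estimate are still required.

With the potential $-\sqrt t\,H_t$, the amortized cost is at most zero. The diameter bound and the inequality $1/(2\sqrt t)\le\sqrt t-\sqrt{t-1}$, which underlies the usual series estimate, are used together in one line. The regret is summed once, and that sum is the theorem.

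\end{document}
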